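# Serializable Double Greedy in Subpolynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized double greedy algorithm attains the optimal 1/2-approximation for unconstrained submodular maximization through a chain of $n$ dependent decisions. Pan et al. [1] proposed to run this chain in parallel without changing its behavior, and proved scalability for sparse and specially structured objectives. Later parallel algorithms cover all objectives, but they are no longer executions of double greedy. We show that double greedy itself can be parallelized on every submodular function with polynomially bounded integer values. Our algorithm produces an exactly serializable execution in $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ expected rounds of $O(n)$ queries each. It does so by choosing the commit order as it runs, and we prove that this freedom is necessary. When the order is uniformly random, the round complexity is $\widetilde\Theta(\sqrt n)$, even if one only wants to sample the output approximately. No other order fixed in advance does better.

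## 1 Introduction

Maximum cut, MAP inference for determinantal point processes, and coverage with costs are all instances of maximizing a non-monotone submodular function. The double greedy algorithm of Buchbinder et al. [2] solves this problem within a factor of 1/2, the best possible with polynomially many queries [3]. It visits the elements one at a time, and each decision may depend on all earlier ones.

Pan et al. [1] treated these decisions as database transactions and asked for a *serializable* parallel execution, one equivalent to a serial run in some order. Their protocol CC-2g achieves this by recomputing serially each transaction that it cannot certify. Their general bound on the number of such failures is the message delay times the average number of elements with which an element interacts. The bound is vacuous when all pairs interact.

Subsequent work [4, 5, 6] reaches the ratio $1/2-\epsilon$ in very few rounds, using different algorithms that operate on fractional solutions. This leaves the original question unanswered: *is double greedy inherently serial?*

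We show that the answer depends on who chooses the order. For functions with $L$-bit integer values, our contributions are:

1. We give Sch-2g, an exactly serializable implementation of the unmodified double greedy rule. It takes $\exp(O(\sqrt{\log n\log L}))$ expected rounds on every submodular function (Thms. 6.1 and 6.2). Whenever $L=n^{o(1)}$, this means $n^{o(1)}$ rounds and $n^{1+o(1)}$ queries.
2. We give Spec-2g, which reproduces the serial run on a uniformly random order in $O(\sqrt{nL})$ expected rounds and $O(n)$ expected queries (Thm. 6.6).
3. We prove that $\Omega(\sqrt n/\log^5 n)$ rounds are necessary whenever the order is independent of the function, already for $L=O(\log n)$. The bound applies to every algorithm with polynomially many queries, even one that only approximates the output distribution (Thm. 7.1).

Secs. 2 and 3 define the problem and the model. Secs. 4 and 5 describe the two algorithms, Sec. 6 analyzes them, and Sec. 7 gives the lower bound. Full proofs are in the appendices.

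## 2 Submodular Maximization

Let $V$ be a ground set of $n\ge 2$ elements. A function $F$ on subsets of $V$ is *submodular* if $F(S\cup e)-F(S)\ge F(T\cup e)-F(T)$ whenever $S\subseteq T$ and $e\notin T$. We assume that $F$ takes values in $\{0,1,\dots,2^L\}$, where $L\ge\max(2,\log_2 n)$ is an integer. We do not require $F(\emptyset)=0$. Write $F^*=\max_S F(S)$ and $[x]_+=\max(x,0)$.

**The serial double greedy algorithm.** Ser-2g maintains a *state* $A\subseteq B$, initially $(\emptyset,V)$. The elements of $B\setminus A$ are *undecided*. For such an element define
$$a(e)=F(A\cup e)-F(A),\qquad b(e)=F(B\setminus e)-F(B),\qquad p(e)=\frac{[a(e)]_+}{[a(e)]_++[b(e)]_+},$$
with $p(e)=1$ if the denominator vanishes. To process $e$, the algorithm draws a uniform coin $u_e\in[0,1)$. If $u_e<p(e)$, it *accepts* $e$ by adding it to $A$. Otherwise it *rejects* $e$ by removing it from $B$.

By submodularity, $a(e)+b(e)\ge0$, and neither $a(e)$ nor $b(e)$ increases during a run. We call an undecided element *live* if $a(e)\ge 1$ and $b(e)\ge1$. An element that stops being live never becomes live again.

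We use one result of [2]. Let $O$ be an optimal set. In any state and for any undecided $e$, processing $e$ decreases $F((O\cup A)\cap B)$ in expectation by at most half the expected increase of $F(A)+F(B)$.

## 3 Serializable Parallel Execution

We measure parallel time in *rounds* [7]. In each round an algorithm submits a batch of value queries to $F$ and then receives all the answers.

A parallel execution produces a *log* $(e_1,d_1),\dots,(e_n,d_n)$, which lists every element once together with its decision.

**Definition 3.1.** *An algorithm is* serializable *if, for every $i$,*
$$\Pr[d_i=\text{accept}\mid e_1,d_1,\dots,e_{i-1},d_{i-1},e_i]=p(e_i),$$
*where $p$ is evaluated in the state produced by the first $i-1$ entries.*

Such a log has exactly the law of Ser-2g under a scheduler that names each element before that element's coin is drawn. To recover the coins, draw $u_{e_i}$ uniformly below $p(e_i)$ if $e_i$ was accepted, and uniformly above it otherwise. These coins are independent and uniform, and replaying Ser-2g with them in the logged order reproduces the log. In particular, the definition does not let an algorithm bias the outcome by reordering elements after looking at their coins.

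Summing the one-step inequality of [2] along the log gives $F^*-E[F(A)]\le E[F(A)]$. Hence every serializable algorithm satisfies $E[F(A)]\ge F^*/2$.

## 4 Speculative Double Greedy Algorithm

Suppose first that the order and the coins are given. Spec-2g applies optimistic concurrency control [8]. For each power of two $N$, *epoch $N$* consists of the steps at which the number of undecided elements lies in $(N/2,N]$.

**Algorithm 1: Spec-2g.** Repeat until all elements are decided:

1. In epoch $N$, take the next $w=\lceil\sqrt{N/L}\rceil$ elements, stopping at the end of the epoch. Guess their decisions from their coins and their current thresholds $p(e)$.
2. In parallel, recompute each decision in the state that results from the guesses before it.
3. Commit the recomputed decisions up to and including the first one that differs from its guess. If none differs, commit them all.

Each batch takes two rounds, and every committed decision is the one that Ser-2g makes.

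## 5 Scheduling for the Double Greedy Algorithm

Sch-2g gains its speed by postponing elements that interfere with many others. This raises three difficulties. The decision to postpone must not bias any coin. The elements that do commit must use their exact thresholds, although these depend on one another. Finally, postponing must not stall the run.

### 5.1 Phases and penalties

The algorithm works in phases. At the start of a phase, let the state be $(A_0,B_0)$, with gains $a_0,b_0$. Group the live elements by the pair $(\lfloor\log_2a_0\rfloor,\lfloor\log_2b_0\rfloor)$. Let $C$ be a largest group, and let $m=|C|$. There are $\alpha,\beta\ge1$ such that
$$\alpha\le a_0(e)<2\alpha,\qquad \beta\le b_0(e)<2\beta\qquad(e\in C).$$
We describe the phase for $\alpha\le\beta$. In the other case, replace $F$ by $S\mapsto F(V\setminus S)$ and exchange acceptance with rejection. The rule for live elements is invariant under this exchange.

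Fix an order on $C$, and write $S_{<e}$ for the part of $S$ before $e$. Let $C(s)$ be a random set that contains each element of $C$ independently with probability $s$. Set
$$q=\frac{\alpha}{16\beta},\qquad r=\frac1{64},\qquad \ell=L+5 .$$

For a set function $g$, write $g(S\mid T)=g(S\cup T)-g(T)$. We call $g$ a *penalty* if $g(\emptyset)=0$ and
$$0\le g(e\mid S)\le g(e\mid T)\le2^\ell\qquad\text{whenever } S\subseteq T,\ e\notin T.$$
Two penalties on $C$ measure how far the gains have fallen:
$$g^+(S)=\frac{16}{\alpha}\Big[\sum_{e\in S}a_0(e)-F(A_0\cup S)+F(A_0)\Big],$$
$$g^-(S)=\frac{16}{\beta}\Big[\sum_{e\in S}b_0(e)-F(B_0\setminus S)+F(B_0)\Big].$$
If $P$ and $R$ are the elements accepted and rejected so far in the phase, then
$$a(e)=a_0(e)-\tfrac{\alpha}{16}\,g^+(e\mid P),\qquad b(e)=b_0(e)-\tfrac{\beta}{16}\,g^-(e\mid R).\tag{1}$$
We write $U=C\setminus(P\cup R)$, $h^+=g^+(\cdot\mid P)$ and $h^-=g^-(\cdot\mid R)$. Both $h^+$ and $h^-$ are penalties on $U$.

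The *cost* of a set $S\subseteq C$ is the best tradeoff between dropping elements and paying the penalty:
$$\mathrm{cost}^\pm(S)=\min_{I\subseteq S\cap U}\big(|S\setminus I|+h^\pm(I)\big).$$
The following routine approximates this minimum. It is a threshold greedy algorithm for submodular cover [9], parallelized by adaptive sequencing [10, 11, 12].

**Algorithm 2: Prune$(h,S)$.** Set $I=S\cap U$. For $\theta=2^{\ell-1},\dots,2,1$, repeat the following while $X=\{e\in I:h(e\mid I\setminus e)>\theta\}$ is nonempty:

1. Order $X$ randomly as $x_1,x_2,\dots$. Call $x_j$ *heavy* if $h(x_j\mid I\setminus\{x_1,\dots,x_j\})>\theta$.
2. Remove from $I$ the longest prefix in which at least half of the elements are heavy.

Return $I$.

**Lemma 5.1.** *For $h=h^\pm$, Prune takes $O(L\log n)$ expected rounds. Its output satisfies $h(e\mid I\setminus e)\le1$ for all $e\in I$, and $|S\setminus I|+h(I)\le5\ell\,\mathrm{cost}^\pm(S)$.*

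### 5.2 Windows

A phase is a sequence of *windows*. Within a window, $U$ and $h^\pm$ refer to the state at its start. The small parameter $\epsilon$ is fixed in Sec. 5.3.

**Algorithm 3: Window$(t)$.**

1. Draw $W=C(\epsilon t)$, and set $W'=\mathrm{Prune}(h^-,W)$.
2. Draw an independent *ghost sample* $G=C(qt)$, and give each ghost a uniform color in $\{1,\dots,\ell\}$. Set $I=\mathrm{Prune}(h^+,G)$. Let $I_k$ consist of the elements of $I$ with color at most $k$, so that $I_0=\emptyset$.
3. Draw independent uniform $v_e\in[0,1]$ for $e\in W$, and let $H=\{e\in W:v_e<q\}$. Set $Z_\ell=U\setminus G$. For $k=\ell-1,\dots,0$, apply *test $k$*:
$$Z_k=\big\{e\in Z_{k+1}:\ h^+\big(e\mid I_k\cup(H\cap Z_{k+1})_{<e}\big)\le2^k\big\}.$$
4. Go through $Z=Z_0\cap W'$ in order, using the up-to-date gains $a(e),b(e)$. Accept $e$ if $v_e<q$. Reject $e$ if $v_e>1-q\,b(e)/a(e)$. Otherwise leave $e$ undecided.

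Let $X^+$ and $X^-$ be the sets accepted and rejected in step 4.

Step 4 accepts and rejects in the correct ratio $a(e):b(e)$, yet its acceptance probability is the constant $q$. Thus $X^+=Z\cap H$ is known before any threshold is computed.

Steps 2 and 3 limit the interference among accepted elements. Pruning $H$ directly would let the treatment of $e$ depend on $v_e$ and on later draws, which would bias the decisions. The ghost sample takes the place of those draws, so that membership of $e$ in $Z$ depends on $H$ only through $H_{<e}$.

**Lemma 5.2.** *When step 4 reaches $e\in Z$, we have $a(e)\in[\alpha/2,2\alpha]$ and $b(e)\in[\beta/2,2\beta]$. Hence $r\le q\,b(e)/a(e)\le1/4$. These bounds hold whichever earlier elements of $Z$ were rejected.*

Step 4 is written as a serial loop, but it can be evaluated by a fixed-point iteration. The iteration contracts because the total effect of one rejection on the later rejected elements equals their total effect on it, which Prune has made small.

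**Lemma 5.3.** *A window can be computed exactly in $O(L\log n)$ expected rounds of $O(n)$ queries each.*

### 5.3 The schedule

Let $d\ge1$ be an integer, and let $\Lambda=\Theta(L^4)$ be the quantity in Lemma 6.4. Define
$$\epsilon=(5\Lambda)^{-d-2},\qquad \Gamma=n^{1/d},\qquad t_i=\epsilon\,\Gamma^{-i},\qquad J=\Big\lceil\frac{2\Gamma}{r\epsilon}\Big\rceil .$$

**Algorithm 4: Sch-2g.** If $\epsilon<1/n$, run Ser-2g. Otherwise:

1. While a live element exists, run a phase. That is, choose $C$, and for each *level* $i=0,1,\dots,d$ run Window$(t_i)$ $J$ times.
2. Accept every undecided element with $b(e)\le0$. Then process the remaining elements in a fixed order by the rule of Ser-2g.

## 6 Analysis of Algorithms

### 6.1 Correctness of Sch-2g

**Theorem 6.1.** *Sch-2g is serializable. In particular, its output satisfies $E[F(A)]\ge\frac12F^*$.*

The proof is in Appendix B.

### 6.2 Scalability of Sch-2g

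**Theorem 6.2.** *For every submodular $F:2^V\to\{0,\dots,2^L\}$ and every $d\ge1$, Sch-2g uses $n^{1/d}L^{O(d)}$ expected rounds of $O(n)$ queries each. A suitable choice of $d$ gives $\exp(O(\sqrt{\log n\log L}))$ expected rounds.*

The proof (Appendix C) tracks the *contention* of a state, which is the cost per element of a random sample:
$$\rho^\pm(s)=\frac{E[\mathrm{cost}^\pm(C(s))]}{sm},\qquad \rho(t)=\rho^+(qt)+\rho^-(t).$$

**Lemma 6.3.** *The quantities $\rho^\pm(s)$ are nondecreasing in $s$, and they never decrease during a phase. Moreover, $\rho^\pm(s)\le sm+\frac1m\sum_{e\in C}\mathrm{cost}^\pm(\{e\})$.*

Let $T=\{e\in W:v_e>1-r\}$. An ideal window would accept all of $H$ and reject all of $T$ at no penalty. We measure its shortfall by
$$\mathrm{loss}^+=|H\setminus X^+|+h^+(X^+),\qquad \mathrm{loss}^-=|T\setminus X^-|+h^-(T\cap X^-).$$
The central lemma says that a window, which cannot look ahead, competes with the best pruning chosen in hindsight for a larger sample.

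**Lemma 6.4.** *There is an absolute constant $c\ge1$ such that the following holds with $\Lambda=cL^4$. If $1/n\le\epsilon\le1/16$ and $\epsilon/n\le t\le\epsilon$, then from any state, Window$(t)$ satisfies*
$$E[\mathrm{loss}^+]\le\Lambda\,(\rho(t)+\epsilon)\,E|H|,\qquad E[\mathrm{loss}^-]\le\Lambda\,(\rho(t)+\epsilon)\,E|T|.$$

Many windows with small loss combine into a cheap pruning of one much larger sample. So if contention is high at one level, running the next level must make it high there too.

**Lemma 6.5.** *Fix the state at the start of a phase. Let $y_i=\epsilon+E[\rho(t_i)]$, with $\rho$ evaluated at the end of level $i$. Then $y_{i-1}\le5\Lambda y_i$ for $1\le i\le d$.*

This gives progress in either case. Low contention at level 0 means that many elements are decided. High contention propagates down to level $d$, where samples rarely contain more than one element, and there it means that many individual gains have fallen. An $L$-bit gain cannot keep falling for long.

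### 6.3 Scalability of Spec-2g

**Theorem 6.6.** *For a uniformly random order and uniform coins, Spec-2g reproduces the run of Ser-2g in $O(\sqrt{nL})$ expected rounds and $O(n)$ expected queries.*

The proof (Appendix D) shows that each threshold $p(e)$ has total variation $O(L)$ over the run, however many elements interact with $e$.

## 7 Orders Fixed in Advance

**Theorem 7.1.** *Consider any algorithm that makes polynomially many queries in $o(\sqrt n/\log^5n)$ rounds. For all large $n$ there is a submodular $F:2^V\to\{0,\dots,2n^5\}$ on which its output is at total variation distance $1-o(1)$ from the output of Ser-2g on a uniformly random order. The same holds for any distribution of orders that does not depend on $F$.*

By Markov's inequality, the theorem also covers bounds on the expected numbers of rounds and queries. Thus Spec-2g is optimal up to logarithmic factors when $L=O(\log n)$. Any protocol whose commit order is independent of $F$, including CC-2g with such an order, is polynomially slower than Sch-2g in the worst case.

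The hard instance (Appendix E) has $\widetilde\Theta(\sqrt n)$ layers. Rejected elements act as a clock that opens one layer at a time. From each layer Ser-2g accepts one element, which must pass a random test that depends on the preceding choices. Finding any sequence that passes all the tests takes many rounds.

## 8 Related Work

**Similar approach:** The transactional view of double greedy is due to Pan et al. [1]. Serial equivalence has also been obtained for greedy independent sets [13], correlation clustering [14] and sparse stochastic updates [15], in each case by exploiting a conflict graph. Guessing and verifying is used for parallel sampling in [16], and fixed-point iteration is used to simulate Markov chains in [17]. Step 4 of Algorithm 3 is a form of thinning [18], and our analysis of the ghost sample uses an Occam-style union bound [19]. The obstacle addressed by our schedule is that elements which will themselves be dropped can appear to block others. It also arises in parallel algorithms for maximal independent sets in hypergraphs [10, 20]. Our lower bound uses a hash-chain argument of the kind found in proofs of sequential work [21].

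**Similar problem:** Chen et al. [4] and Ene et al. [5] obtain a $(1/2-\epsilon)$-approximation in $\widetilde O(1/\epsilon)$ rounds. Li et al. [22] give instance-dependent improvements. Ene and Nguyen [6] reduce the number of rounds to a constant in expectation and $O(\log(1/\epsilon))$ on every run. These algorithms are faster than ours when only a near-optimal ratio is wanted. None of them produces an execution of Ser-2g. We know of no earlier sublinear round bound for serializable double greedy on general submodular functions.

## 9 Conclusion and Future Work

On polynomially bounded submodular functions, double greedy can be executed exactly in $n^{o(1)}$ rounds if the scheduler may adapt the order. On a random order it needs $\widetilde\Theta(\sqrt n)$ rounds. The polynomial cost of serializability therefore comes from fixing the order, and dense interaction alone does not cause it.

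Our results concern round complexity, and the constants in Sch-2g are too large for direct use. We leave open whether polylogarithmically many rounds suffice, whether the dependence on $L$ can be removed, and whether the deterministic double greedy rule admits a similar schedule.

---

# A Proofs for a single window

We repeatedly use three consequences of the definition of a penalty $h$. It is monotone. It satisfies $h(S)=\sum_{e\in S}h(e\mid S_{<e})$. Finally, $\sum_{e\in S}h(e\mid Y)\le h(S\mid Y)$ when $S\cap Y=\emptyset$.

**Proof of Lemma 5.1.** Elements outside $U$ contribute 1 each to both $|S\setminus I|$ and the cost, so we may assume $S\subseteq U$. Let $I^*$ attain $\mathrm{cost}(S)$.

When stage $\theta$ begins, $h(e\mid I\setminus e)\le2\theta$ for all $e\in I$. Therefore
$$h(I)\le h(I\cap I^*)+2\theta|I\setminus I^*|\le2\theta\,\mathrm{cost}(S).$$
Each removed prefix lowers $h(I)$ by at least $\theta/2$ per element, so the stage removes at most $4\,\mathrm{cost}(S)$ elements. After the last stage all marginals are at most 1, and the same computation gives $h(I)\le\mathrm{cost}(S)$. In total, $|S\setminus I|+h(I)\le(4\ell+1)\,\mathrm{cost}(S)$.

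Now consider one iteration, which takes two rounds. Let $X_j$ be the set of remaining elements of $X$ whose marginal still exceeds $\theta$ after $x_1,\dots,x_j$ are removed. These sets decrease with $j$. Let $j^*$ be the first index with $|X_{j^*}|<\frac34|X|$.

For $j\le j^*$, the element $x_j$ is heavy with conditional probability at least $3/4$. A $\pm1$ walk started at 0 with upward probability $3/4$ ever becomes negative with probability $1/3$. So with probability at least $2/3$, at least half of $x_1,\dots,x_{j^*}$ are heavy. In that case the removed prefix has length at least $j^*$, and the next set $X$ is contained in $X_{j^*}$. Each stage therefore takes $O(\log n)$ expected iterations. $\square$

**Proof of Lemma 5.2.** Since $X^+\subseteq H\cap Z_1$, test 0 gives $h^+(e\mid X^+_{<e})\le1$. For any $Y\subseteq Z$, Lemma 5.1 gives $h^-(e\mid Y_{<e})\le h^-(e\mid W'\setminus e)\le1$. The bounds follow from (1). In particular, $q+q\,b(e)/a(e)<1$, so acceptance and rejection in step 4 are disjoint events. $\square$

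**Proof of Lemma 5.3.** Lemma 5.1 covers steps 1 and 2. Each test in step 3 takes one round. The set $X^+=Z\cap H$ is then known, and one more round gives the value $a(e)$ at the turn of every $e\in Z$. It remains to find $X^-$.

For $Y\subseteq Z$ define
$$b_Y(e)=b_0(e)-\tfrac{\beta}{16}h^-(e\mid Y_{<e}),\qquad \Xi(Y)=\{e\in Z:v_e>1-q\,b_Y(e)/a(e)\}.$$
Evaluating $\Xi$ takes one round. By induction along the order, $X^-$ is its unique fixed point. We iterate $Y^0=\emptyset$, $Y^{j+1}=\Xi(Y^j)$ until two consecutive iterates agree.

The map $\Xi$ reverses inclusion and $Y^0\subseteq Y^1$, so consecutive iterates are always nested. By Lemma 5.2, $T\cap Z\subseteq Y^j$ for all $j\ge1$, where $T=\{e\in W:v_e>1-r\}$.

Condition on steps 1 and 2. Fix $j\ge1$, and let $Y\subseteq Y'$ be the two sets $Y^j,Y^{j+1}$. Put
$$D_e=h^-(e\mid Y'_{<e})-h^-(e\mid Y_{<e})\ge0.$$
The event $e\in Z$ and the numbers $a(e)$ and $D_e$ are determined by the draws $v$ of earlier elements. Given those draws, an element $e\in Z$ lies in $\Xi(Y)\setminus\Xi(Y')$ with probability
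$$\frac{q\beta D_e}{16\,a(e)}\le \frac{D_e}{128},$$
and it lies in $Y$ with probability at least $1/64$. Hence
$$E|\Xi(Y)\setminus\Xi(Y')|\le\frac1{128}E\sum_{e\in Z}D_e\le\frac12E\sum_{e\in Y}D_e .$$
Marginals are nonnegative, and within $W'$ they are at most 1. Therefore
$$\sum_{e\in Y}D_e\le h^-(Y')-h^-(Y)\le|Y'\setminus Y| .$$
The expected difference between consecutive iterates thus halves at every step. It follows that $\Pr[Y^j\ne Y^{j+1}]\le n2^{1-j}$, and the expected number of iterations is $O(\log n)$. $\square$

# B Proof of serializability of Sch-2g

**Proof of Theorem 6.1.** The algorithm terminates almost surely by Appendix C. The log lists decisions in the order in which step 4 of the windows, and then step 2 of Algorithm 4, make them.

Consider an element $e$ in some window. Condition on all earlier windows, on steps 1 and 2 of this window, and on the draws $v$ of elements before $e$. This information determines the log so far, the event $e\in Z$, and the current gains $a(e),b(e)$. It leaves $v_e$ uniform.

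If $e\in Z$, then both gains are positive by Lemma 5.2. The element is accepted with probability $q$ and rejected with probability $q\,b(e)/a(e)$. So the conditional probability of writing $(e,\text{accept})$ is $p(e)$ times the conditional probability of writing an entry for $e$. This identity is trivial when $e\notin Z$. It also holds in step 2 of Algorithm 4, which follows the serial rule: there $b(e)\le0$ implies $p(e)=1$ at all later times.

Now fix a log prefix of length $i-1$ and an element $e$. These determine $p(e)$. Sum the identity over all the mutually exclusive occasions on which $e$ could be written directly after this prefix. The result is the condition in Definition 3.1. $\square$

# C Upper bound on the number of rounds of Sch-2g

## C.1 Contention

**Proof of Lemma 6.3.** Let $I$ attain the cost of $S$. Keep each element independently with probability $\gamma$, obtaining $S'$ and $I'$. Then $E|S'\setminus I'|=\gamma|S\setminus I|$, and
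$$E[h(I')]\le E\sum_{e\in I'}h(e\mid I_{<e})=\gamma h(I).$$
So $E[\mathrm{cost}(C(\gamma s))]\le\gamma\,E[\mathrm{cost}(C(s))]$, which is monotonicity in $s$.

During a phase, $U$ shrinks and $h^\pm(I)$ does not decrease for $I\subseteq U$. Hence costs never decrease.

Finally, $\mathrm{cost}(S)\le|S|$ gives $\mathrm{cost}(S)\le\sum_{e\in S}\big(\mathrm{cost}(\{e\})+\mathbf 1[S\ne\{e\}]\big)$. Taking expectations with $S=C(s)$ proves the last claim. $\square$

## C.2 The loss of a window

**Proof of Lemma 6.4.** Put $\tau=qt$. Then $G=C(\tau)$, while $H$ and $T$ are distributed as $C(\epsilon\tau)$ and $C(r\epsilon t)$. Write $S_k=H\cap Z_k$. For $e\in C$ define
$$\psi(e)=\begin{cases}h^+(e\mid(S_1)_{<e})&e\in Z_0,\\ 1&e\notin Z_0.\end{cases}$$
We first prove
$$E\sum_{e\in C}\psi(e)=O(L^4)\,m\,(\rho^+(\tau)+\epsilon).\tag{2}$$

*Step 1: separate the tests.* For $0\le k<\ell$ and $Y\subseteq C$, define
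$$\chi_{k,Y}(e)=\begin{cases}\min\{1,\ 2^{-k}h^+(e\mid Y\cap U)\}&e\in U,\\ 1&e\in C\setminus U.\end{cases}$$
Let $\chi_k$ be this function for $Y=I_k\cup S_{k+1}$.

Take $e\notin G\cup H$. If $e\notin U$, or if $e$ fails test $k$, then $\chi_k(e)=1$. If $e\in Z_0$, then $\psi(e)\le\chi_0(e)$. Therefore
$$\sum_{e\in C}\psi(e)\le|G\cup H|+\sum_{k<\ell}\ \sum_{e\notin G}\chi_k(e).\tag{3}$$

*Step 2: $\chi_k$ is small on the ghosts of the next color.* Let $G^{k+1}$ be the ghosts of color $k+1$, and $G^{\le k}$ those of color at most $k$. We have
$$h^+(S_{k+1}\mid I_{k+1})\le2^{k+1}|S_{k+1}|.$$
For $k+1=\ell$ this holds for every penalty. For smaller $k$ it holds because each $e\in S_{k+1}$ passed test $k+1$ against a superset of $I_{k+1}\cup(S_{k+1})_{<e}$.

Since $S_{k+1}$ is disjoint from $G$, it follows that
$$\begin{aligned}\sum_{e\in G^{k+1}}\chi_k(e)&\le|G\setminus I|+2^{-k}\sum_{e\in I_{k+1}\setminus I_k}h^+(e\mid I_k\cup S_{k+1})\\&\le|G\setminus I|+2^{-k}h^+(I_{k+1}\cup S_{k+1})\\&\le|G\setminus I|+h^+(I)+2|H|.\end{aligned}\tag{4}$$

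*Step 3: pass from the ghosts to all elements.* The function $\chi_k$ depends on $G^{k+1}$, so we need a bound that holds uniformly over its possible values.

Condition on $G^{\le k}$. Every other element lies in $G^{k+1}$ independently, with a common probability $\eta\ge\tau/\ell$. For a fixed $\sigma\subseteq C$, let $Y$ be the symmetric difference of $G^{\le k}$ and $\sigma$, and set
$$M_\sigma=\frac\eta2\sum_{e\notin G^{\le k}}\chi_{k,Y}(e)-\sum_{e\in G^{k+1}}\chi_{k,Y}(e).$$
For $x\in[0,1]$ we have $1-\eta(1-\exp(-x))\le\exp(-\eta x/2)$. Hence $E[\exp M_\sigma]\le1$.

Let $\kappa=\ln(1/(\epsilon\tau))$. This is $O(L)$, because $q\ge2^{-L-4}$ and $\epsilon t\ge n^{-3}$. Jensen's inequality gives
$$E\max_\sigma\,(M_\sigma-\kappa|\sigma|)\le\ln\sum_{\sigma\subseteq C}\exp(-\kappa|\sigma|)\le m\exp(-\kappa)=\epsilon\tau m .$$

The choice $\sigma=(G^{\le k}\setminus I)\cup S_{k+1}$ gives $Y=I_k\cup S_{k+1}$, and it has $|\sigma|\le|G\setminus I|+|H|$. Combining this with (4) and Lemma 5.1,
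$$\begin{aligned}\frac{\tau}{2\ell}\,E\sum_{e\notin G}\chi_k(e)&\le(\kappa+1)\,E\big[|G\setminus I|+h^+(I)\big]+(\kappa+2)\,E|H|+\epsilon\tau m\\&\le\tau m\,\big[5\ell(\kappa+1)\rho^+(\tau)+(\kappa+3)\epsilon\big].\end{aligned}$$
Substituting into (3), and using $E|G\cup H|\le2\epsilon m$, proves (2).

*Step 4: bound the losses.* We have $X^+=H\cap Z_0\cap W'$ and $h^+(X^+)\le\sum_{e\in X^+}\psi(e)$. Also $T\cap Z\subseteq X^-\subseteq W'$. Hence
$$\mathrm{loss}^+\le\sum_{e\in H}\psi(e)+|H\setminus W'|,\qquad \mathrm{loss}^-\le\sum_{e\in T}\psi(e)+|W\setminus W'|+h^-(W').$$

The value $\psi(e)$ depends only on step 2 of the window and on $H_{<e}$. It is therefore independent of each of the events $e\in H$ and $e\in T$. By (2), the two sums have expectations $O(L^4)(\rho(t)+\epsilon)E|H|$ and $O(L^4)(\rho(t)+\epsilon)E|T|$.

The set $W'$ is chosen before the draws $v$, so $E|H\setminus W'|=q\,E|W\setminus W'|$. Lemmas 5.1 and 6.3 give
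$$E\big[|W\setminus W'|+h^-(W')\big]\le5\ell\,\epsilon tm\,\rho^-(\epsilon t)\le5\ell\,\epsilon tm\,\rho^-(t).$$
Since $E|H|=q\epsilon tm$ and $E|T|=r\epsilon tm$, both claims follow. $\square$

## C.3 From one level to the next

**Proof of Lemma 6.5.** Condition on the state at the start of level $i$, and index the windows of this level by $j=1,\dots,J$. Evaluate costs in this starting state. We claim that
$$\mathrm{cost}^+\Big(\bigcup_jH_j\Big)\le\sum_j\mathrm{loss}^+_j,\qquad \mathrm{cost}^-\Big(\bigcup_jT_j\Big)\le\sum_j\mathrm{loss}^-_j.\tag{5}$$
For the first inequality, keep the subset $\bigcup_jX_j^+$, whose penalty telescopes over the windows. For the second, keep $\bigcup_j(T_j\cap X_j^-)$. Its penalty is at most the sum of the penalties charged in the windows, because conditioning on the other rejected elements only increases marginals.

The two unions in (5) are distributed as $C(s^+)$ and $C(s^-)$, where
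$$s^\pm=1-(1-x^\pm)^J,\qquad x^+=q\epsilon t_i,\qquad x^-=r\epsilon t_i.$$
Since $J\le256\Gamma/\epsilon$ and $q,r\le1/16$, we have $Jx^\pm\le16t_{i-1}\le1$. Thus $s^\pm\ge Jx^\pm/2$. In particular, $s^+\ge qt_{i-1}$ and $s^-\ge t_{i-1}$.

Let $\bar\rho$ be the expected value of $\rho(t_i)$ at the end of the level. Contention never decreases, so Lemma 6.4 gives $E[\mathrm{loss}_j^\pm]\le\Lambda(\bar\rho+\epsilon)x^\pm m$ for every $j$. By (5), the starting state has $\rho^\pm(s^\pm)\le2\Lambda(\bar\rho+\epsilon)$. By monotonicity in $s$, it has $\rho(t_{i-1})\le4\Lambda(\bar\rho+\epsilon)$.

Taking expectations yields $y_{i-1}\le\epsilon+4\Lambda y_i\le5\Lambda y_i$. $\square$

## C.4 Counting rounds

**Proof of Theorem 6.2.** If $\epsilon<1/n$, then Ser-2g takes $n\le L^{O(d)}$ rounds. Assume from now on that $\epsilon\ge1/n$.

*Progress in a phase.* Let
$$\Pi=\sum_{e\in C}\big(\mathrm{cost}^+(\{e\})+\mathrm{cost}^-(\{e\})\big),$$
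evaluated at the end of the phase. A decided element contributes 2. We claim that $E[\Pi]\ge r\epsilon^2m$.

Suppose $y_0\le1/(2\Lambda)$. By Lemmas 6.3 and 6.4, the first window rejects at least $E|T|-E[\mathrm{loss}^-]\ge r\epsilon^2m/2$ elements in expectation. This proves the claim in this case.

Otherwise, Lemma 6.5 gives $y_d\ge(5\Lambda)^{-d-1}\ge5\epsilon$. Since $t_dm\le\epsilon$, Lemma 6.3 gives $y_d\le3\epsilon+E[\Pi]/m$. So $E[\Pi]\ge2\epsilon m$, and the claim holds again.

*The number of phases.* Define the potential
$$\Phi=\sum_{e\text{ live}}\big(1+\ln a(e)+\ln b(e)\big).$$
Each term lies in $[1,2L+1]$ and never increases. If $e\in C$ stops being live, its whole term disappears. If it stays live, then (1) gives
$$a(e)\le a_0(e)\big(1-\mathrm{cost}^+(\{e\})/32\big),$$
and likewise for $b(e)$. So the phase decreases $\Phi$ by at least $\Pi/32$.

Because $C$ is a largest group, $m\ge\Phi/((2L+1)(L+1)^2)$. Each phase therefore multiplies $\Phi$ by at most $1-\Omega(\epsilon^2/L^3)$ in conditional expectation. Initially $\Phi\le n(2L+1)$, and $\Phi\ge1$ while a live element exists. The expected number of phases is thus $O(L^4/\epsilon^2)$.

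Each phase has $(d+1)J$ windows. Given the past, each window takes $O(L\log n)$ expected rounds by Lemma 5.3. The total is $n^{1/d}L^{O(d)}$.

*The final step.* One round identifies the elements with $b(e)\le0$. Every other undecided element has $a(e)\le0$. It is rejected unless $b(e)\le 0$ at its turn, which forces $a(e)=b(e)=0$. In that case its marginal gain is zero on every set between $A$ and $B\setminus e$, so its decision affects no later gain. We may therefore compute all the values $b(e)$ in one round, as if every earlier element of this step were rejected.

*The choice of $d$.* For $L\le n$, take $d=\lceil\sqrt{\log n/\log L}\rceil$. For $L>n$, the algorithm runs Ser-2g, whose $n$ rounds already meet the stated bound. $\square$

# D Upper bound on the number of rounds of Spec-2g

**Proof of Theorem 6.6.** Let $p_j(e)$ be the threshold of an undecided element $e$ after $j$ steps.

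While $e$ is live, $p_j(e)$ is the logistic function of $\ln a(e)-\ln b(e)$. The logistic function is $\frac14$-Lipschitz, and each logarithm moves monotonically within $[0,L]$. The threshold may jump once when $e$ stops being live. After that it can only change from 0 to 1. So the total variation of $j\mapsto p_j(e)$ is at most $L+2$.

Fix an epoch $N$ and a step $i$ in it. Condition on the first $i-1$ elements and their coins. They determine the step $j\ge i-w$ after which the batch that commits step $i$ begins. The element $e_i$ is uniform among more than $N/2$ undecided elements, and its coin is uniform. So its guess is wrong with probability at most
$$\frac2N\sum_{e\text{ undecided}}|p_j(e)-p_{i-1}(e)|.$$

Sum this over the epoch. At most $N$ elements appear, and each one-step change of a threshold is counted at most $w$ times. The expected number of corrected guesses is therefore at most $2w(L+2)$.

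A batch ends at a corrected guess, after $w$ steps, or at the end of the epoch. So the expected number of batches is at most
$$\min\{N,\ N/w+1+2w(L+2)\}=O(\sqrt{NL}).$$
Each batch makes $O(w)$ queries, for $O(N)$ expected queries in the epoch. Summing over the powers of two $N$ completes the proof. $\square$

# E Proof of the lower bound

## E.1 The instance

Set
$$D=2\lceil(\log_2n)^2\rceil,\qquad k=\Big\lfloor\sqrt{n/(4D^3)}\Big\rfloor,\qquad M=2kD^3.$$
Choose disjoint *layers* $V_1,\dots,V_k$ of size $M$, and a disjoint *clock* $Q$ of size $kM$. They fit because $2kM\le n$.

Let $U_j=V_{\max(1,j-D+1)}\cup\dots\cup V_j$. A *transversal* of $U_j$ contains exactly one element from each of its layers. For every $j$ and every transversal $T$ of $U_j$, let $\xi_j(T)$ be an independent fair bit. Set $\xi_j=0$ on all other subsets of $U_j$.

Define $\varphi(0)=0$ and $\varphi(s+1)-\varphi(s)=4[D+1-s]_+$. Let $\lambda_j$ be the increase in $\sum_i\varphi(|S\cap U_i|)$ when an element of $V_j$ is added to a set $S$ consisting of one element from each earlier layer. Then $0<\lambda_j\le4D(D+1)$. Put $z_j=kM-(j-1)M/2$, and define
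$$\begin{aligned}F(S)=n^5-\Big|S\setminus\bigcup_jV_j\Big|+\sum_{j=1}^k\Big(&\varphi(|S\cap U_j|)+\xi_j(S\cap U_j)-\lambda_j|S\cap V_j|\\&-n^2\,|S\cap V_j|\,\big[|S\cap Q|-z_j\big]_+\Big).\end{aligned}$$
For large $n$, the values of $F$ are integers in $[0,2n^5]$.

To check submodularity, consider a second difference of $\varphi(|T|)+\xi_j(T)$ with respect to two elements of $U_j$. It is at most $-4+2=-2$ when the base set has size at most $D$, and it is zero otherwise. The product $|S\cap V_j|\,[|S\cap Q|-z_j]_+$ is supermodular, since both factors are nonnegative, nondecreasing and supermodular. The remaining terms are modular.

Call a set a *chain* if it has the form $X=\{x_1,\dots,x_k\}$, with $x_j\in V_j$ and $\xi_j(X\cap U_j)=1$ for every $j$.

## E.2 Ser-2g finds a chain

**Lemma E.1.** *On a uniformly random order, Ser-2g outputs a chain with probability $1-o(1)$ over $\xi$, the order and the coins.*

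*Proof.* Elements outside the layers have $a(e)\le-1$ and are always rejected. Let *period $j$* be the part of the run during which the number of processed clock elements lies in $[(j-1)M/2,\ jM/2)$.

Generate the order from independent uniform arrival times in $[0,1]$. By Chernoff bounds, with probability $1-o(1)$ every period has length between $1/(4k)$ and $3/(4k)$. Given this, again with probability $1-o(1)$, each period $j$ contains at least $M/(8k)=D^3/4$ elements of $V_j$, and at least $D+2$ elements of every layer arrive after period $k$.

Fix such an order. Throughout the periods, each $B\cap U_i$ has at least $D+2$ elements, so the terms $\varphi$ and $\xi$ contribute nothing to $b(e)$. Suppose period $j$ begins with $A=\{x_1,\dots,x_{j-1}\}$, where $x_i\in V_i$. Then the following hold during the period.

- An element of a later layer has $b(e)\ge n^2$ and $a(e)=O(D^2)$. The probability that any such element is accepted, over all periods, is $O(D^2/n)$.
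- While $A$ is unchanged, an element $e\in V_j$ has $a(e)=\xi_j((A\cap U_j)\cup e)$ and $b(e)=\lambda_j$. The run has not examined this bit before. So $e$ is accepted with conditional probability $1/(2+2\lambda_j)=\Omega(D^{-2})$, and only if its bit is 1.
- Once some $x_j\in V_j$ is accepted, the bound on second differences gives $a(e)\le1-2<0$ for every other $e\in V_j$. These elements are rejected whenever they arrive.

Thus period $j$ fails to accept an element of $V_j$ with probability $\exp(-\Omega(D))$. A union bound over the periods completes the proof. $\square$

## E.3 Few rounds do not find a chain

**Lemma E.2.** *An algorithm that makes polynomially many queries in $R$ rounds, where $2D(R+1)<k-1$, outputs a chain with probability $o(1)$ over $\xi$.*

*Proof.* Fix the algorithm's random bits. Add a final round in which it queries its output, and let $N$ bound the total number of queries. An *entry* is a pair $(j,T)$ with $T$ a transversal of $U_j$. We strengthen the oracle so that a query $S$ reveals the bit of every entry of the form $(j,S\cap U_j)$. At most $kN$ entries are requested.

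Suppose two entries $(j,T)$ and $(j',T')$ agree on their common layers and satisfy $D/2\le j'-j\le D$. They determine the *intermediate* entries $(i,(T\cup T')\cap U_i)$ for $j<i<j'$. Call the pair *lucky in round $s$* if:

- both entries are requested by round $s$;
- no intermediate entry is requested before round $s$; and
- all intermediate entries have bit 1.

The first two conditions are determined before the answers of round $s$ arrive. At that point the intermediate bits are still independent and fair. So a lucky pair exists with probability at most $(R+1)(kN)^2\,2^{1-D/2}=o(1)$.

Suppose that there is no lucky pair and that the output is a chain $X$. Let $E_s$ be the set of indices $j$ for which $(j,X\cap U_j)$ has been requested by round $s$. Then $E_0=\emptyset$ and $E_{R+1}=\{1,\dots,k\}$. Call a set of indices *dense* if its consecutive members differ by at most $D$.

We claim that if $E_s$ is dense and $x,y\in E_s$ satisfy $y-x>D$, then $E_{s-1}$ has a member strictly between $x$ and $y$. To see this, first find $j<j'$ in $E_s\cap[x,y]$ with $D/2\le j'-j\le D$. If some consecutive gap is at least $D/2$, take its endpoints. Otherwise take $x$ and the first member that is at least $x+D/2$. This pair is not lucky in round $s$, although all its intermediate bits are 1. So one of its intermediate entries was requested earlier, which proves the claim.

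Apply the claim to consecutive members of $E_{s-1}$. This shows, by backward induction from $s=R+1$, that every $E_s$ is dense.

Next apply the claim to $\min E_s$ and $\min E_{s-1}$, and to the two maxima. This shows that the diameter grows by at most $2D$ per round. The claim also shows that the first nonempty $E_s$ has diameter at most $D$. Hence $k-1\le2D(R+1)$, a contradiction. $\square$

**Proof of Theorem 7.1.** We have $k/D=\Theta(\sqrt n/\log^5n)$. By Lemmas E.1 and E.2, the probability of outputting a chain differs by $1-o(1)$ between Ser-2g and the algorithm, on average over $\xi$. The same is then true for some fixed $\xi$.

For any other distribution of orders independent of $F$, relabel the ground set of the instance by a uniformly random permutation. The order is then uniform relative to the layers and the clock, so Lemma E.1 applies. Lemma E.2 holds even if the algorithm is told the relabeling. $\square$
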